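# Loop corrections in Ising models converge up to the Bethe singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expand the magnetizations of a pairwise Ising model on a finite graph in the variables $\tanh J_{ij}$ and $\tanh h_i$. We prove that no coefficient exceeds in modulus the same coefficient computed by Belief Propagation (BP), whatever the number and length of the cycles. Consequently the partition function has no zeros, and the subgraph expansion of the corrections to BP converges absolutely, on the whole domain of convergence of the BP series. Among unions of polydiscs centred at the origin, this domain is the largest that is zero-free for all finite covers of the graph. For maximum degree $\Delta\ge3$ and zero field we obtain the optimal zero-free condition $|\tanh J_{ij}|\le1/(\Delta-1)$, which answers a question of Patel, Regts and Stam. Below this threshold we also find the optimal radius for complex fields. Finally, for real couplings, zero field and sufficiently small loop weight, we show that the Density Consistency equations have a solution whose edge correlations contain the entire first-order loop correction, with a second-order error.

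---

***Introduction.*** Belief Propagation computes marginals exactly on trees and is routinely applied to graphs with cycles [2]. Its error can be written as a series over loops [3], or estimated from cavity correlations [4, 5]. Braunstein, Catania and Dall'Asta [1] pointed to the missing analytic control of loop effects. They proposed Density Consistency (DC), in which a Gaussian model that is exact on trees carries correlations around all cycles at once. Their work suggests a basic question: does a tree-exact description actually control the loops, and up to which coupling?

For real parameters there are several comparisons with trees. Fisher bounded ferromagnetic correlations by self-avoiding walks [6]. Saade, Krzakala and Zdeborová bounded the partition function and correlations of a ferromagnet from above by means of the non-backtracking matrix [7]. Weitz's construction expresses a marginal through a tree with pinned leaves [8].

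The convergence of an expansion depends instead on the complex zeros of the partition function. For maximum degree $\Delta$, the Bethe threshold is $|\tanh J|=1/(\Delta-1)$. In zero field, thin neighbourhoods of real intervals below this threshold are zero-free [9]. So are the discs in $\tanh J$ of radii

$$
\tan\frac{\pi}{4(\Delta-1)}\quad\text{[10]},\qquad \frac{\big(1-1/\sqrt{2(\Delta-1)}\big)^2}{\Delta-1}\quad\text{[11]}.
$$

Question 5.3 of Ref. [11] asks whether the full radius $1/(\Delta-1)$ holds. In the field variable, the extremal zero-free arc is known for a uniform real ferromagnetic coupling [12].

We prove a comparison that holds coefficient by coefficient, and therefore for heterogeneous, frustrated and complex couplings and fields alike. Comparisons with trees in this spirit are classical for matchings and the hard-core gas [13]. For planar graphs in zero field, our bound on the free energy can be read off from the Kac–Ward formula [14]. The argument below needs no assumption on the graph.

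***The Model.*** Let $G=(V,E)$ be a finite simple graph with $n$ vertices, and let $\partial i$ be the set of neighbours of $i$. Put $t_{ij}=\tanh J_{ij}$ and $y_i=\tanh h_i$, and treat these as independent complex variables. Up to an elementary factor, the partition function is

$$
Z_G(t,y)=2^{-n}\sum_{\sigma\in\{\pm1\}^V}\ \prod_{ij\in E}(1+t_{ij}\sigma_i\sigma_j)\prod_{i\in V}(1+y_i\sigma_i). \tag{1}
$$

Brackets denote normalized averages, and $m_a=\langle\sigma_a\rangle$. The BP equations are

$$
\operatorname{atanh}m_{i\to j}=h_i+\sum_{k\in\partial i\setminus j}\operatorname{atanh}(t_{ki}m_{k\to i}). \tag{2}
$$

The BP magnetization $m_i^{BP}$ is obtained by extending the sum to all of $\partial i$. We always use the solution of (2) that is analytic and vanishes at $(t,y)=0$.

The linearization of (2) in the fields is governed by the non-backtracking matrix $B(t)$. It is indexed by directed edges, and its nonzero entries are $B_{i\to j,\,k\to i}=t_{ki}$ for $k\ne j$. We write $\rho(B)$ for its spectral radius. The linear response of BP is

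$$
W_{ab}(t)=\frac{\partial m_a^{BP}}{\partial y_b}\Big|_{y=0}=\sum_{\gamma:\,a\to b}t^\gamma . \tag{3}
$$

The sum runs over non-backtracking walks, and $t^\gamma$ is the product of the weights of the steps. For real $t_{ij}\in(-1,1)$ with $\rho(B(|t|))<1$, the matrix $W$ is the covariance of a Gaussian model on $G$ (Appendix C). On a tree it is the exact zero-field Ising covariance.

***The Bethe majorant.*** For power series, write $f\ll g$ if the modulus of each coefficient of $f$ is at most the corresponding coefficient of $g$. Let $M_a$ be the Taylor series of $m_a^{BP}$ with each coefficient replaced by its modulus. This series is simply BP in an imaginary field. Our main result (Theorem 1) is that on every finite graph

$$
\boxed{\,m_a\ll M_a\,} \tag{4}
$$

The same statement then holds for all connected correlations, by differentiation. In zero field the tree-exact Gaussian model majorizes the Ising model (Theorem 2):

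$$
\langle\sigma_a\sigma_b\rangle\ll W_{ab},\qquad \log Z_G(t,0)\ll-\tfrac12\log\det(I-B(t)). \tag{5}
$$

In the normalization (1), the paramagnetic Bethe value of $Z_G(t,0)$ is $1$. The one-loop determinant therefore bounds the effect of all loops from both sides. For all complex $t$ with $\rho(B(|t|))<1$,

$$
\det(I-B(|t|))^{1/2}\le|Z_G(t,0)|\le\det(I-B(|t|))^{-1/2}. \tag{6}
$$

The upper bound follows from Ref. [7]. The lower bound is an equality on a frustrated cycle.

***Convergence of loop corrections.*** Let $\mathcal D_G$ be the union of the open polydiscs centred at the origin on which all the series $m_a^{BP}$ converge. Its zero-field section is $\{\rho(B(|t|))<1\}$.

By Theorem 3, $Z_G$ has no zeros in $\mathcal D_G$. Conversely, a centred open polydisc that is zero-free for every finite cover of $G$ lies in $\mathcal D_G$. Hence no criterion that treats a graph and its covers alike, as local message passing does, can certify a larger polydisc.

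For a ferromagnet with arbitrary heterogeneous couplings, it follows that the first Lee–Yang zero cannot precede the singularity of the BP series in an imaginary field. Watanabe has recently formulated a conjecture relating this zero to graph coverings [15]. We do not compare $G$ with an individual finite cover.

To organize the corrections to BP, define for $F\subseteq E$

$$
\delta_a(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,\big(m_a-m_a^{BP}\big)\big|_{F'},
$$

where the restriction sets the couplings outside $F'$ to zero. Then $m_a-m_a^{BP}=\sum_F\delta_a(F)$. Only connected subgraphs that contain $a$ and a cycle contribute.

The term $\delta_a(F)$ collects the monomials whose couplings are exactly those of $F$. Thus (4) gives, whenever $\kappa\ge1$ and $(\kappa t,y)\in\mathcal D_G$,

$$
\sum_{|F|\ge K}|\delta_a(F)|\le2\,\kappa^{-K}M_a(\kappa|t|,|y|). \tag{7}
$$

A single BP computation therefore certifies the truncation error at every order.

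***Density Consistency.*** Take real couplings and zero field. In the paramagnetic limit, the equations of Ref. [1], with interpolation parameter equal to one, require Gaussian marginals of unit variance. The tilted distribution of an edge then has coupling $J_{ij}+\Sigma_{ij}/(1-\Sigma_{ij}^2)+(\Sigma^{-1})_{ij}$. A DC solution is thus a positive definite matrix $\Sigma$ with unit diagonal, whose inverse vanishes on distinct non-adjacent pairs, and such that

$$
\operatorname{atanh}\Sigma_{ij}=J_{ij}+\frac{\Sigma_{ij}}{1-\Sigma_{ij}^2}+(\Sigma^{-1})_{ij}\qquad(ij\in E). \tag{8}
$$

Let $P_{ij}$ denote $W_{ij}$ computed without the edge $ij$. Suppose that $|t_e|\le(1-\delta)\tau_e$, where $0<\tau_e\le1/2$ and $\rho(B(\tau))<1$. Let $\lambda$ bound the weight of the loops, in the sense that

$$
W_{ii}(\tau)\le1+\lambda\quad(i\in V),\qquad W_{ij}(\tau)\le\tau_{ij}+\lambda\quad(ij\in E). \tag{9}
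$$

If $\lambda$ is small compared with $\delta$ and with every $\sqrt{\tau_e}$, Theorem 5 provides a solution of (8) such that, on every edge,

$$
\operatorname{atanh}\Sigma_{ij}=J_{ij}+P_{ij}+O(\lambda^2/\delta),\qquad
\operatorname{atanh}\langle\sigma_i\sigma_j\rangle=J_{ij}+P_{ij}+O(\lambda^2/\delta). \tag{10}
$$

BP omits the first-order term $P_{ij}$, while DC recovers it from cycles of all lengths. The constants do not depend on the size of the graph, its degrees or the signs of the couplings. The hypotheses hold at any fixed distance below the Bethe threshold on bounded-degree graphs of large enough girth.

***Bounded degree and hypercubic lattices.*** Let the degrees be at most $\Delta\ge3$, and put $q=\Delta-1$. For $0<\tau<1/q$ define

$$
\theta(\tau)=\arctan\mu_*-q\arctan(\tau\mu_*),\qquad \mu_*^2=\frac{1-q\tau}{\tau(q-\tau)}. \tag{11}
$$

This is the Lee–Yang edge of the Bethe lattice. Theorem 4 shows that $Z_G\ne0$ in each of the two complex regions

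$$
\{\,|t_e|\le1/q,\ \ y=0\,\},\qquad\{\,|t_e|\le\tau,\ \ |y_i|\le\tan\theta(\tau)\,\}. \tag{12}
$$

Neither $1/q$ nor $\tan\theta(\tau)$ can be increased for this class of graphs.

In particular, the high-temperature series of the zero-field free energy on $\mathbb Z^d$, $d\ge2$, converges for $|\tanh\beta|<1/(2d-1)$. Table I compares this radius with the earlier ones.

| $d$ | Ref. [11] | Ref. [10] | Theorem 4 | $\tanh\beta_c$ |
|---|---|---|---|---|
| 3 | 0.094 | 0.158 | **0.200** | 0.218 |
| 4 | 0.077 | 0.113 | **0.143** | 0.149 |
| 5 | 0.065 | 0.087 | **0.111** | 0.113 |
| 6 | 0.056 | 0.072 | **0.091** | 0.092 |

*Table I. Zero-free radii in $\tanh\beta$ at zero field, rounded. The last column uses the estimates of the critical point collected in Ref. [1].*

***Discussion.*** In a pairwise Ising model, loops can reduce a Taylor coefficient of a BP magnetization or reverse its sign, but they cannot enlarge it. This is why the convergence domain is obtained with no loss in the constants.

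The restriction to pair interactions is necessary. With two three-spin factors of weights $t_1,t_2$ on the same triple, $m_1$ contains the term $y_2y_3(t_1+t_2)/(1+t_1t_2)$. A BP term with $k$ such couplings has degree at least $k+1$ in the fields, so (4) fails.

Our criterion involves only moduli. It gains nothing from frustration, and it does not reach the interval between the Bethe threshold and the critical value predicted by DC. For DC we prove the existence of an accurate solution in zero field. We do not treat its uniqueness, the convergence of the iteration, or nonzero fields.

## Appendix A: General properties of the majorant

### 1. Comparison with BP

For series without constant term, define

$$
u\oplus v=\frac{u+v}{1-uv}=u+\frac{(1+u^2)\,v}{1-uv}. \tag{A1}
$$

This is the addition law of the tangent, so it is commutative and associative. Consider the equations

$$
M_{i\to j}=y_i\oplus\bigoplus_{k\in\partial i\setminus j}t_{ki}M_{k\to i},\qquad
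M_i=y_i\oplus\bigoplus_{k\in\partial i}t_{ki}M_{k\to i}. \tag{A2}
$$

Each iteration of (A2) fixes one more order. The system therefore has a unique solution among series without constant term. This remains true when the $y_i$ are replaced by any series without constant term.

Iteration from zero shows that all coefficients of the solution are nonnegative. Comparison with (2) gives $m_a^{BP}(t,y)=-\mathrm i\,M_a(t,\mathrm iy)$. Hence $M_a$ is the series defined in the main text.

The relation $\ll$ is preserved by sums, products and partial derivatives. It is also preserved when series without constant term are substituted into a series with nonnegative coefficients.

**Theorem 1.** *For every finite simple graph and every vertex $a$, we have $m_a\ll M_a$ as power series in $(t,y)$.*

*Proof.* We argue by induction on the number of edges, for all vertices at once. If $a$ is isolated, then $m_a=y_a=M_a$. Otherwise choose an edge $e=ab$ incident to $a$ and write $s=t_e$. Primes denote quantities of $G-e$.

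*The exact model.* Since $\sigma_a(1+s\sigma_a\sigma_b)=\sigma_a+s\sigma_b$,

$$
m_a=\frac{m_a'+s\,m_b'}{1+s\,m_a'm_b'+s\,c},\qquad c=\langle\sigma_a\sigma_b\rangle'-m_a'm_b'. \tag{A3}
$$

Linear response gives

$$
c=(1-y_b^2)\,\partial_{y_b}m_a'=(1-y_a^2)\,\partial_{y_a}m_b'.
$$

Let $\bar c$ be the series $c$ with each coefficient replaced by its modulus. The induction hypothesis yields

$$
\bar c\ll(1+y_b^2)\,\partial_{y_b}M_a',\qquad \bar c\ll(1+y_a^2)\,\partial_{y_a}M_b'. \tag{A4}
$$

Put $R=(1-s\bar c)^{-1}$. The induction hypothesis and (A3) also yield

$$
m_a\ll\frac{M_a'+sM_b'}{1-sM_a'M_b'-s\bar c}=\frac{R\,(M_a'+sM_b')}{1-sR\,M_a'M_b'}. \tag{A5}
$$

*The messages.* Let $U=M_{a\to b}$ and $U^*=M_{b\to a}$. The messages of $G$ on edges other than $e$ solve (A2) on $G-e$ with two modified fields, $y_a\oplus sU^*$ and $y_b\oplus sU$. By uniqueness, they are the primed messages evaluated at these fields.

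Replacing $y_a\oplus sU^*$ by $y_a$ can only decrease their coefficients. Inserting the resulting lower bounds into the equation for $U$ gives

$$
U\gg M_a'\big|_{y_b\mapsto y_b\oplus sU}.
$$

By (A1), $y_b\oplus sU\gg y_b+(1+y_b^2)sU$. Expand $M_a'$ in the increment of $y_b$. The terms of order two and higher have nonnegative coefficients and may be dropped. Using (A4),

$$
U\gg M_a'+sU\,(1+y_b^2)\,\partial_{y_b}M_a'\gg M_a'+s\bar c\,U.
$$

Iterating this inequality gives $U\gg RM_a'$. Exchanging $a$ and $b$ gives $U^*\gg RM_b'$.

*Conclusion.* We have $M_a=U\oplus sU^*$ and $R^2\gg R$. Therefore

$$
M_a\gg\frac{R\,(M_a'+sM_b')}{1-sR^2M_a'M_b'}\gg\frac{R\,(M_a'+sM_b')}{1-sR\,M_a'M_b'}\gg m_a,
$$

where the last step is (A5). ∎

### 2. Comparison with the Gaussian determinant

**Theorem 2.** *In zero field, the relations (5) hold on every finite simple graph.*

*Proof.* The first relation is the coefficient of $y_b$ in Theorem 1.

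For the second, remove an edge $e=ab$ of weight $s$. Then

$$
\log Z_G-\log Z_{G-e}=\log\big(1+s\langle\sigma_a\sigma_b\rangle'\big)\ll-\log(1-sW_{ab}'). \tag{A6}
$$

The Schur complement on the two orientations of $e$ gives

$$
\det(I-B)=\det(I-B')\det(I-sX),\qquad
X=\begin{pmatrix}W_{ab}'&W_{aa}'-1\\W_{bb}'-1&W_{ab}'\end{pmatrix}.
$$

Indeed, the entries of $X$ sum the nonempty walks in $G-e$ between two consecutive traversals of $e$. They have nonnegative coefficients, so

$$
-\log\det(I-sX)=\sum_{k\ge1}\frac{s^k}{k}\operatorname{tr}X^k\gg-2\log(1-sW_{ab}').
$$

Combine this with (A6) and remove the edges one at a time. ∎

If $\rho(B(|t|))<1$, the majorant of $\log Z_G(t,0)$ converges at $|t|$. Exponentiating gives (6).

### 3. Domain of convergence

**Theorem 3.** *Let $\tau_e\ge0$ and $\eta_i>0$.*

*(i) If $M_a(\tau,\eta)<\infty$ for all $a$, then the series of $\log Z_G$ converges absolutely, and $Z_G\ne0$, for $|t_e|\le\tau_e$ and $|y_i|\le\eta_i$.*

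*(ii) An open polydisc centred at the origin lies in $\mathcal D_G$ if and only if $Z_{\tilde G}$ has no zeros on it for every finite cover $\tilde G$ of $G$. Here each edge and vertex of $\tilde G$ carries the parameter of its image.*

*Proof.* (i) Let a superscript $0$ denote evaluation at $y_a=0$. Equation (A2) shows that $M_a\gg y_a\oplus M_a^0$. Since $Z_G=Z_G^0\,(1+y_am_a^0)$, Theorem 1 gives

$$
\partial_{y_a}\log Z_G=\frac{m_a^0}{1+y_am_a^0}\ll\frac{M_a^0}{1-y_aM_a^0}\ll M_a.
$$

This bounds every monomial that contains a field, and Theorem 2 bounds the others. Hence

$$
\log Z_G\ll-\tfrac12\log\det(I-B)+\sum_ay_aM_a. \tag{A7}
$$

Because all $\eta_i$ are positive, the hypothesis implies that $W(\tau)$ is finite. Each entry of $\sum_{k\ge1}B(\tau)^k$ is a partial sum of an entry of $W(\tau)$, so $\rho(B(\tau))<1$. The right side of (A7) therefore converges at $(\tau,\eta)$. Thus $Z_G$ is the exponential of an absolutely convergent series and does not vanish.

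(ii) The solution of (A2) on $G$ lifts to the solution on any cover. Applying (i) to $\tilde G$ proves one direction.

For the converse, choose finite covers $\tilde G_k$ whose girths tend to infinity. They exist because free groups are residually finite. Let $N_k$ be the number of sheets and put $f_k=N_k^{-1}\log Z_{\tilde G_k}$.

These functions are holomorphic on the polydisc and vanish at the origin. By (1), their real parts are bounded above, locally uniformly in the polydisc and uniformly in $k$. By the Borel–Carathéodory and Montel theorems, a subsequence converges locally uniformly. Along it, the functions

$$
y_a+(1-y_a^2)\,\partial_{y_a}f_k=\frac1{N_k}\sum_{\tilde a\mapsto a}m_{\tilde a}
$$

converge to a holomorphic function on the polydisc.

A monomial on $\tilde G_k$ whose degree is less than the girth involves only the edges of a forest. Its coefficient in $m_{\tilde a}$ can be computed on that forest, where BP is exact. The Taylor series of the limit is therefore $m_a^{BP}$, which consequently converges on the polydisc. ∎

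### 4. A finite test

The hypothesis of Theorem 3(i) holds if there are finite numbers $\mu_{i\to j}\ge0$ such that

$$
\begin{aligned}
\arctan\eta_i+\sum_{k\in\partial i\setminus j}\arctan(\tau_{ki}\mu_{k\to i})&\le\arctan\mu_{i\to j},\\
\arctan\eta_i+\sum_{k\in\partial i}\arctan(\tau_{ki}\mu_{k\to i})&<\pi/2.
\end{aligned} \tag{A8}
$$

To see this, iterate (A2) from zero. The iterates increase coefficientwise to $M_{i\to j}$. The first inequality keeps their values at $(\tau,\eta)$ below $\mu_{i\to j}$, and the second then makes $M_i$ finite.

Conversely, suppose that all $M_i(\tau,\eta)$ are finite. Then the values $M_{i\to j}(\tau,\eta)$ satisfy (A8), with equality in the first line. The reason is that, at nonnegative arguments, the series $u\oplus v$ converges only when $uv<1$.

If $\rho(B(\tau))<1$, then $\mu=\varepsilon(I-B(\tau))^{-1}\mathbf 1$ and $\eta_i=\varepsilon/2$ satisfy (A8) for small $\varepsilon$. Together with the proof of Theorem 3(i), this identifies the zero-field section of $\mathcal D_G$.

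## Appendix B: Graphs of bounded degree

### 1. Optimal zero-free regions

**Theorem 4.** *Let $\Delta\ge3$ and $q=\Delta-1$. For every finite simple graph of maximum degree at most $\Delta$:*

*(i) $Z_G(t,0)\ne0$ whenever all $|t_e|\le1/q$.*

*(ii) For $0<\tau<1/q$, we have $Z_G(t,y)\ne0$ whenever all $|t_e|\le\tau$ and all $|y_i|\le\tan\theta(\tau)$.*

*Statement (i) is false with any larger radius, even for uniform couplings. For each $\tau$, statement (ii) is false with any larger field radius.*

*Proof.* Every such graph is a subgraph of a finite simple $\Delta$-regular graph. Give the added edges and vertices zero parameters and factorize over components. We may then assume that $G$ is connected and $\Delta$-regular.

(i) The matrix $B(1/q)$ is the transition matrix of the non-backtracking random walk, read backwards. It is irreducible because $G$ is connected and $\Delta\ge3$.

Delete an edge $e=ab$. The remaining principal submatrix has spectral radius less than one. Theorem 2 then gives

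$$
Z_{G-e}\ne0,\qquad |t_e\langle\sigma_a\sigma_b\rangle'|\le q^{-1}W_{ab}'(1/q).
$$

The last quantity is the probability that the walk started on $a\to b$ returns to this directed edge before it visits $b\to a$. By irreducibility, this probability is less than one. Hence $Z_G=Z_{G-e}(1+t_e\langle\sigma_a\sigma_b\rangle')\ne0$.

(ii) On $\mu\ge0$, the function $\arctan\mu-q\arctan(\tau\mu)$ attains its maximum $\theta(\tau)>0$ at $\mu_*$. Take $\eta_i=\tan\theta(\tau)$ and $\mu_{i\to j}=\mu_*$. The first line of (A8) is then an equality. The second holds because

$$
\tau\mu_*^2=\frac{1-q\tau}{q-\tau}<1.
$$

Theorem 3(i) applies.

*Optimality of (ii).* Suppose that (ii) holds with field radius $\eta$. Apply Theorem 3(ii) to the complete graph on $\Delta+1$ vertices. Its BP series converge at all uniform parameters $0<\tau'<\tau$ and $0<\eta'<\eta$. The common value $\mu$ of the messages satisfies

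$$
\arctan\eta'=\arctan\mu-q\arctan(\tau'\mu)\le\theta(\tau').
$$

By continuity, $\eta\le\tan\theta(\tau)$.

*Optimality of (i).* Take $\Delta$-regular graphs $G_k$ with $n_k$ vertices and girth tending to infinity. Suppose that, for uniform couplings, none of them has a zero in $|t|<r$, where $1/q<r<1$.

Each Taylor coefficient of $n_k^{-1}\log Z_{G_k}(t,0)$ is eventually zero. The compactness argument in the proof of Theorem 3 shows that these functions tend to zero on the whole disc.

Now fix a real $t\in(1/q,r)$. Ruozzi [16] proved that, for a ferromagnet, $\log Z$ is at least the Bethe functional evaluated at any locally consistent marginals. On every edge use the marginal $\frac14(1+m\sigma_i+m\sigma_j+t\sigma_i\sigma_j)$. In the normalization (1), the value per vertex is independent of $k$ and equals

$$
-\frac{\Delta m^2}{2(1+t)}+\frac{qm^2}{2}+O(m^4)=\frac{qt-1}{2(1+t)}\,m^2+O(m^4).
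$$

This is positive for small $m\neq 0$, which is a contradiction. ∎

### 2. Thermodynamic limit and computation

On tori of increasing side, each Taylor coefficient of $n^{-1}\log Z(t,0)$ is eventually constant. Theorem 4(i) and the same compactness argument then give the convergence radius stated for $\mathbb Z^d$.

Next, fix $\Delta$, $\tau<1/q$ and $\kappa>1$, and let $|t_e|\le\tau/\kappa$ and $|y_i|\le\tan\theta(\tau)$. At the point $(\tau,\tan\theta(\tau))$, each $M_a$ is bounded independently of the graph, and the right side of (A7) is $O(n)$.

Truncation at degree $K=O(\log(n/\epsilon))$ in the couplings therefore gives $\log Z_G$ and all magnetizations to within $\epsilon$. The retained terms come from connected subgraphs with at most $K$ edges. These can be enumerated and evaluated in $n\,e^{O(K)}$ arithmetic operations, which is polynomial in $n/\epsilon$. This is the method of Barvinok and of Patel and Regts [17], applied in the region established here.

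## Appendix C: Accuracy of Density Consistency

### 1. The tree-exact Gaussian model

Let $u_e\in(-1,1)$ with $\rho(B(|u|))<1$. Then $W(u)$ is the inverse of the Bethe Hessian $H(u)$ [7, 18], whose nonzero entries are

$$
H_{ii}=1+\sum_{j\in\partial i}\frac{u_{ij}^2}{1-u_{ij}^2},\qquad H_{ij}=-\frac{u_{ij}}{1-u_{ij}^2}\quad(ij\in E).
$$

Indeed, $v=Wy$ and its linearized messages satisfy $v_i=v_{i\to j}+u_{ij}v_{j\to i}$. Hence $v_{j\to i}=(v_j-u_{ij}v_i)/(1-u_{ij}^2)$. Substituting this into $y_i=v_i-\sum_ju_{ij}v_{j\to i}$ gives $y=Hv$.

The matrix $H(su)$ is invertible for $0\le s\le1$, and $H(0)=I$. It follows that $W(u)$ is positive definite.

### 2. Error bound

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let the field be zero, the couplings real, and $0<\delta<1$. Assume that $|t_e|\le(1-\delta)\tau_e$, where $0<\tau_e\le1/2$ and $\rho(B(\tau))<1$. Assume also that (9) holds with*

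$$
\lambda\le c_0\min\big\{\delta,\ \min_e\sqrt{\tau_e}\big\}.
$$

*Then there is a DC solution $\Sigma$ for which (10) holds on every edge, with absolute constants. In particular, $|\Sigma_{ij}-\langle\sigma_i\sigma_j\rangle|=O(\lambda^2/\delta)$ for $ij\in E$.*

*Proof.* All implicit constants are absolute.

*Existence.* For real $u$ with $|u_e|\le\tau_e$, define

$$
\Sigma_{ab}(u)=\frac{W_{ab}(u)}{\sqrt{W_{aa}(u)W_{bb}(u)}}.
$$

This matrix is positive definite and has unit diagonal, and its inverse has the required support.

On an edge $e=ij$, write $D=\sqrt{W_{ii}W_{jj}}$. Put $\varphi(z)=z/(1-z^2)-\operatorname{atanh}z$. Since $(\Sigma^{-1})_{ij}=-Du_e/(1-u_e^2)$, equation (8) is equivalent to

$$
\operatorname{atanh}u_e=J_e+\Psi_e(u),\qquad
\Psi_e=\varphi(\Sigma_{ij})-\varphi(u_e)-\frac{(D-1)u_e}{1-u_e^2}. \tag{C1}
$$

By (9), $D-1=O(\lambda)$ and $\Sigma_{ij}-u_e=O(\lambda)$. Moreover $\varphi'(z)=2z^2/(1-z^2)^2$. Using $\lambda^2\le\tau_e$, we obtain

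$$
\Psi_e=O(\lambda\tau_e^2+\lambda^3+\lambda\tau_e)=O(\lambda\tau_e).
$$

Choose an absolute constant $C$ with $|\Psi_e|\le C\lambda\tau_e$, and take $c_0\le1/(2C)$. On the box $|u_e-t_e|\le C\lambda\tau_e$ we then have $|u_e|\le(1-\delta/2)\tau_e$. The continuous map $u_e\mapsto\tanh(J_e+\Psi_e(u))$ sends this box into itself. Brouwer's theorem gives a solution $u$ of (C1).

*Expansion of the DC solution.* In $G-e$, put $P=W_{ij}'(u)$, $L_i=W_{ii}'(u)-1$ and $L=L_i+L_j$. All of these are $O(\lambda)$.

Split each walk at its traversals of $e$. Two consecutive traversals are separated by a nonempty walk in $G-e$. The walks with two or more nonempty pieces in $G-e$ have total absolute weight $O(\lambda^2)$. Therefore

$$
\begin{aligned}
W_{ii}&=1+L_i+2u_eP+u_e^2L_j+O(\lambda^2),\\
W_{ij}&=u_e+(1+u_e^2)P+u_eL+O(\lambda^2).
\end{aligned}
$$

It follows that

$$
\begin{aligned}
D&=1+2u_eP+\tfrac12(1+u_e^2)L+O(\lambda^2),\\
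\Sigma_{ij}&=u_e+(1-u_e^2)\big(P+\tfrac12u_eL\big)+O(\lambda^2),\\
\Psi_e&=-\tfrac12u_eL+O(\lambda^2).
\end{aligned}
$$

When the last two lines are combined with (C1), the closed loops $L$ cancel:

$$
\operatorname{atanh}\Sigma_{ij}=J_e+W_{ij}'(u)+O(\lambda^2).
$$

For a walk $\gamma$ of length $k$,

$$
|u^\gamma-t^\gamma|\le kC\lambda(1-\delta/2)^{k-1}\tau^\gamma\le\frac{2C\lambda}{\delta}\,\tau^\gamma.
$$

Since $W_{ij}'(\tau)\le\lambda$, we get $W_{ij}'(u)=P_{ij}+O(\lambda^2/\delta)$. This is the first relation in (10).

*Expansion of the exact correlation.* Removing $e$ gives

$$
\operatorname{atanh}\langle\sigma_i\sigma_j\rangle=J_e+\operatorname{atanh}\langle\sigma_i\sigma_j\rangle'.
$$

By Theorem 2, $\langle\sigma_i\sigma_j\rangle'\ll P_{ij}$, so its modulus is at most $\lambda$. The two series agree on monomials supported on forests. In $P_{ij}$, these monomials come exactly from the self-avoiding walks. Thus $|\langle\sigma_i\sigma_j\rangle'-P_{ij}|$ is at most twice the absolute weight of the non-backtracking walks from $i$ to $j$ in $G-e$ that repeat a vertex.

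By loop erasure, such a walk is a self-avoiding path $\omega$ with a closed non-backtracking walk inserted at each vertex. At least one inserted walk is nonempty. The total weight is therefore at most

$$
\sum_\omega|t|^\omega\big[(1+\lambda)^{|\omega|+1}-1\big]
\le\lambda\sum_\omega\tau^\omega\,(|\omega|+1)(1-\delta/2)^{|\omega|}
\le\frac{2\lambda^2}{\delta}.
$$

Since $\operatorname{atanh}z=z+O(z^3)$, the second relation in (10) follows. ∎

Finally, suppose that the degrees are at most $q+1\ge3$ and that $q|t_e|\le r$ for a fixed $r\in(0,1)$. Take $\tau_e=(1+r)/(2q)$ and $\delta=(1-r)/(1+r)$. For $k\ge2$, at most $q^k$ non-backtracking walks of length $k$ join two given vertices. On a graph of girth $g$, condition (9) therefore holds with

$$
\lambda=\sum_{k\ge g-1}\Big(\frac{1+r}{2}\Big)^k.
$$

Theorem 5 applies once $g$ is large enough in terms of $q$ and $r$.
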